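# True Stochastic Gradient Descent for Off-Policy Temporal-Difference Learning with Linear Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sutton et al. (2009) derived GTD2 and TDC from the gradient of the projected Bellman error, but neither update is the gradient of a loss. The residual-gradient algorithm does differentiate a loss of one transition, and it converges to the wrong answer. We ask whether plain stochastic gradient descent (SGD), on one fixed loss of one transition, can find the TD fixpoint with time and memory linear in the number $n$ of features. We show that it can. Every value function minimizes our losses, and the fixpoint is selected by the way the iterates bounce across a kink. Our first algorithm, *chattering TD*, is SGD on an explicit loss with $3n+1$ weights. It converges with probability one, on-policy or off-policy, from any initial point, and its averaged iterate has error of order $T^{-1/2}$ after $T$ transitions. Our second construction, the *lift*, turns any bounded update rule with bounded continuous derivatives into SGD on a fixed loss, at the cost of one coin flip per step. Lifting GTD2 gives an SGD algorithm of linear complexity whose asymptotic accuracy is arbitrarily close to that of LSTD.

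## 1. Motivation

In supervised learning, one writes down the loss of a single example and follows its negative gradient. Temporal-difference (TD) learning has resisted this treatment. The conventional TD update is not a gradient (Barnard 1993), and it can diverge off-policy. Differentiating the squared TD error gives the residual-gradient algorithm (Baird 1995), which is stable but biased. Sutton et al. (2009) set out to build true stochastic gradient methods and obtained GTD2 and TDC. These converge off-policy at linear cost, but their updates are again not gradients. GTD2 descends in one weight vector and ascends in the other (Liu et al. 2015).

Later work relaxes one requirement or another. The expected TD update is a gradient for reversible chains (Ollivier 2018), and a splitting of a gradient on-policy (Liu & Olshevsky 2021). Other methods block part of the derivative (see Shen et al. 2026), or combine two transitions in each update (Feng, Li & Liu 2019; Yao 2023; Qian & Zhang 2025). One can also fit the entries of the LSTD matrix (Bradtke & Barto 1996) by SGD, but this takes $n^2$ weights. We know of no earlier SGD algorithm of linear complexity that finds the TD fixpoint from single transitions, even on-policy.

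The usual approach looks for a loss whose *minimizer* is the fixpoint. We ask only for a loss on which the *iterates of SGD* converge to it.

The distinction matters because discrete steps can drift along a set of minimizers. This is known for noisy gradients (Blanc et al. 2020; Li, Wang & Arora 2022) and for nonsmooth losses (Arora, Li & Panigrahi 2022; Ríos-Zertuche 2022), and it is related to implicit gradient regularization (Barrett & Dherin 2021). These are the closest precedents for our mechanism. In a different direction, Abbe and Sandon (2020) emulate general learning algorithms by SGD, using networks whose size grows with the running time. Our contribution is a class of losses of fixed size whose drift can be computed exactly. The drift can multiply expectations without a second sample, or reproduce a prescribed update, and in both cases the usual statistical rate is retained.

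## 2. Linear value-function approximation

We use the off-policy setting of Sutton et al. (2009). The samples $\xi_k=(\phi_k,r_k,\phi'_k)$ are i.i.d., where $\phi_k,\phi_k'\in\mathbb R^n$ are the features of a state and its successor, and $r_k$ is the reward. The distribution of the first state is arbitrary. For a discount rate $\gamma\in[0,1]$, write
$$\psi=\phi-\gamma\phi',\qquad \delta=r-\psi^\top\theta,\qquad A=\mathbb E[\phi\psi^\top],\qquad b=\mathbb E[r\phi].$$
Then $\mathbb E[\delta\phi]=b-A\theta$, and a *TD fixpoint* is a solution $\theta^*$ of $A\theta=b$. We assume that features and rewards obey a known bound. Unmarked norms are Euclidean.

By *SGD* we mean the iteration
$$x_{k+1}=x_k-\alpha_k\nabla L(x_k,\xi_k),\qquad \alpha_k=ck^{-\nu},\quad c>0, \tag{1}$$
where the weight vector $x$ contains $\theta$ as a block and $x_1$ is deterministic. The loss may not depend on $k$, on the step sizes, or on the sample distribution. All weights share one step size, and the full derivative is taken.

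Our losses are locally Lipschitz, and continuously differentiable off finitely many hyperplanes. On those hyperplanes, $\nabla L$ denotes the limit of gradients from a fixed generic direction. In particular, the derivative of $|u|$ at zero is $\operatorname{sgn}(0)=1$.

## 3. Loss functions

Divide the weights into a block $z$, which contains $\theta$, and auxiliary blocks $y_1,\dots,y_J$. We call
$$L(z,y,\xi)=\sum_{j=1}^J\ell_j(z,y_j,\xi)$$
a *valley loss* if the following conditions hold for some constant $K$.

- **(V1)** Each $\ell_j$ is positively homogeneous of degree one in $y_j$, and $\ell_j\ge\|y_j\|/K$.
- **(V2)** Each $\ell_j$ is continuously differentiable in $z$, with $\|\nabla_z\ell_j\|\le K\|y_j\|$ and $\|\nabla_{y_j}\ell_j\|\le K$.
- **(V3)** There are functions $a_j$ and $N_j$ of $z$ alone such that
$$\mathbb E[\ell_j]=a_j(z)\|y_j\|,\qquad \mathbb E\|\nabla_{y_j}\ell_j\|^2=N_j(z),$$
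and the first and second derivatives of $\log a_j$ are bounded by $K$.

A valley loss is nonnegative and vanishes exactly when $y=0$, so its minimizers carry no information about $z$. However, SGD cannot rest on the floor of the valley. The weights $y_j$ keep overshooting it, by an amount of order $\alpha_k$, and each overshoot moves $z$ by an amount of order $\alpha_k^2$. We will show that the average motion follows the vector field
$$h(z)=-\frac12\sum_jN_j(z)\,\nabla\log a_j(z). \tag{2}$$
Both $N_j$ and $a_j$ are expectations. Thus (2) contains a product of expectations, although each update uses one sample.

## 4. Derivation of the new algorithms

We first justify (2). Define the corrected weights
$$\tilde z=z-\frac12\sum_j\|y_j\|^2\,\nabla\log a_j(z).$$
The correction is an approximate conservation law of the kind that finite steps break (Kunin et al. 2021). Obtaining a mean by squaring a recursion is a device from queueing theory (Kingman 1962). Let $\mathcal F_k$ be the sigma field generated by the samples before time $k$.

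**Lemma 1.** *Run SGD on a valley loss, with $0<\nu\le1$.*

*(a) For every sample sequence, $y_k=O(\alpha_k)$. Hence $z_{k+1}-z_k$ and $\tilde z_k-z_k$ are $O(\alpha_k^2)$.*

*(b) For every sample sequence, $\tilde z_{k+1}=\tilde z_k+\alpha_k^2D_k+O(\alpha_k^4)$, where*
$$D_k=-\frac12\sum_j\|\nabla_{y_j}\ell_j\|^2\,\nabla\log a_j-\frac1{\alpha_k}\sum_j\big(\nabla_z\ell_j-\ell_j\nabla\log a_j\big) \tag{3}$$
*is evaluated at time $k$ and is $O(1)$. For i.i.d. samples, $\mathbb E[D_k\mid\mathcal F_k]=h(z_k)$.*

*(c) Let the samples be i.i.d. and let $\nu>1/4$. If $W$ has bounded first and second derivatives, then*
$$W(z_T)-\sum_{k<T}\alpha_k^2\,\nabla W(z_k)^\top h(z_k)$$
*converges to a finite limit with probability one.*

*The constants in (a) and (b) depend only on $K$, $J$, $c$, $\nu$ and the initial value of $y$.*

*Proof.* (a) Fix a block, drop its index, and write $y^+$ for its next value. Euler's identity $y^\top\nabla_y\ell=\ell$ holds wherever $\ell$ is differentiable, and it passes to limits of gradients. Therefore
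$$\|y^+\|^2=\|y\|^2-2\alpha_k\ell+\alpha_k^2\|\nabla_y\ell\|^2. \tag{4}$$
If $\|y\|\ge K^3\alpha_k$, the right side is at most $\|y\|^2-\alpha_k\|y\|/K$, so $\|y^+\|\le\|y\|-\alpha_k/(2K)$. Otherwise $\|y^+\|\le K_1\alpha_k$, where $K_1=K^3+K$.

For all large $k$ we have $\alpha_k\le2\alpha_{k+1}$ and $2K_1(\alpha_k-\alpha_{k+1})\le\alpha_k/(2K)$. From then on, the inequality $\|y\|\le2K_1\alpha_k$ persists once it holds. Because $\sum_k\alpha_k=\infty$, the first case cannot continue beyond a deterministic time, so the inequality holds by that time. The earlier iterates are bounded by (V2).

(b) We have $z_{k+1}-z_k=-\alpha_k\sum_j\nabla_z\ell_j$. By (a), replacing $\nabla\log a_j(z_{k+1})$ with $\nabla\log a_j(z_k)$ in the definition of $\tilde z_{k+1}$ costs $O(\alpha_k^4)$. Substituting (4) then gives (3). Each term in its second sum is $O(\|y_j\|)=O(\alpha_k)$ and, by (V3), has conditional mean $\|y_j\|(\nabla a_j-a_j\nabla\log a_j)=0$. The first part of (3) has conditional mean $h(z_k)$.

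(c) By (a), (b) and Taylor's theorem,
$$W(\tilde z_{k+1})-W(\tilde z_k)=\alpha_k^2\nabla W(z_k)^\top D_k+O(\alpha_k^4).$$
Since $\sum_k\alpha_k^4<\infty$, the remainders are summable, and the martingale $\sum_k\alpha_k^2\nabla W(z_k)^\top(D_k-h(z_k))$ is bounded in $L^2$ and converges. Finally, $W(\tilde z_T)-W(z_T)\to0$. □

We now choose slopes that depend on the TD update. They must stay positive, so we normalize them with the help of one more trainable scalar $\rho$. Let $B>0$ bound $\|\phi\|_\infty\sqrt{r^2+\|\psi\|^2}$. Put $z=(\theta,\rho)$ and
$$\Lambda(z)=2B\Big(\sqrt{1+\|\theta\|^2}+\sqrt{1+\rho^2}+\rho\Big),\qquad q=\frac{\delta\phi}{\Lambda}.$$
Then $|q_i|\le\frac12$. With auxiliary weights $u,v\in\mathbb R^n$, our first loss is
$$\boxed{\;L=\sum_{i=1}^n\Big[(1+q_i)\,|u_i|+(1-q_i)\,|v_i|\Big].\;} \tag{5}$$
We call SGD on (5) *chattering TD*, or CTD. Writing $w_i=|u_i|-|v_i|$, its simultaneous updates are
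$$\begin{aligned}
u_i&\leftarrow u_i-\alpha(1+q_i)\operatorname{sgn}u_i, &\qquad \theta&\leftarrow\theta+\frac\alpha\Lambda\,(\phi^\top w)\big(\phi-\gamma\phi'+\delta\,\nabla_\theta\log\Lambda\big),\\
v_i&\leftarrow v_i-\alpha(1-q_i)\operatorname{sgn}v_i, & \rho&\leftarrow\rho+\frac\alpha\Lambda\,(\phi^\top w)\,\delta\,\partial_\rho\log\Lambda .
\end{aligned}$$
They take $O(n)$ time. Apart from the normalization, the update to $\theta$ is that of GTD2. No ascent is needed to train $w$, because the steeper kink of each pair produces the larger overshoot.

The function $\Lambda$ is at least $2B$ and has bounded first and second derivatives. It follows that $q$ has bounded first and second derivatives, and that (5) is a valley loss. Put
$$p_i=\mathbb E[q_i]=\frac{(b-A\theta)_i}{\Lambda},\qquad m_i=\mathbb E[q_i^2].$$
The two kinks of pair $i$ have $a=1\pm p_i$ and $N=1\pm2p_i+m_i$. Hence
$$h=-\frac12\sum_i\left[\frac{1+2p_i+m_i}{1+p_i}-\frac{1-2p_i+m_i}{1-p_i}\right]\nabla p_i=-\sum_i\kappa_i\,p_i\nabla p_i,\qquad \kappa_i=\frac{1-m_i}{1-p_i^2}. \tag{6}$$
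Since $p_i^2\le m_i\le\frac14$, we have $\kappa_i\in[\frac34,1]$. The second moment of the TD error is what biases the residual-gradient algorithm. In (6), second moments enter only through positive multipliers.

Our second construction starts from an arbitrary update rule $F(z,\xi)\in\mathbb R^d$. We assume that $|F_i|\le1$ and that $F$ is continuously differentiable in $z\in\mathbb R^d$, with uniformly bounded derivative.

Fix an integer $\omega\ge30$. Let $\chi(y)$ be the distance from $y\in\mathbb R^2$ to the union of $\omega$ equally spaced lines through the origin. This function is piecewise linear and positively homogeneous, with
$$\|\nabla\chi\|=1,\qquad 0\le\chi(y)\le\frac{\pi}{2\omega}\|y\|. \tag{7}$$
Adding a multiple of $\chi$ therefore changes the gradient norm of a loss while barely changing its value.

For $i\le d$ and $l\in\{0,1,2\}$, introduce a block $y_{il}\in\mathbb R^2$ and set
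$$\vartheta_{il}=z_i+\frac{2\pi l}3,\qquad a_{il}=e^{\sin\vartheta_{il}},\qquad \sigma_{il}=\sqrt{10-a_{il}^2-\tfrac43F_i(z,\xi)\cos\vartheta_{il}}\;\in[1,\,3.4].$$
The use of equally spaced phases is akin to the motor example of Li, Wang and Arora (2022). Attach to each sample an independent fair sign $s\in\{-1,1\}$. The *lift* of $F$ is the loss
$$\boxed{\;L=\sum_{i,l}\Big[a_{il}\,\|y_{il}\|+s\,\sigma_{il}\,\chi(y_{il})\Big].\;} \tag{8}$$
It has $7d$ weights, whatever the value of $\omega$. Its gradient costs one evaluation of $F$, one vector–Jacobian product with $F$, and $O(d)$ further operations.

## 5. Proof of convergence of CTD

In this section we show that CTD converges globally, with no projection and no prior bound on $\theta^*$.

**Theorem 1** (Convergence of CTD)**.** *Suppose that $A\theta=b$ has a solution. Run SGD on the loss (5) from any initial point, with any $c>0$ and $\frac14<\nu\le\frac12$. With probability one, all the weights converge, their limit is a global minimizer of the expected loss, and $\lim_k\theta_k$ is a TD fixpoint.*

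*Proof.* Lemma 1(a) gives $u_k,v_k\to0$, so it remains to study $z_k$. Put $U=\sum_i\kappa_ip_i^2$.

We first bound $\rho_k$ from below. We have $\partial_\rho p_i=-p_i\,\partial_\rho\Lambda/\Lambda$, so (6) gives
$$h_\rho=U\,\partial_\rho\Lambda/\Lambda\ge0. \tag{9}$$
By Lemma 1(c) with $W(z)=\rho$, the sequence $\rho_k$ is the sum of a convergent sequence and a nondecreasing one. Thus $\inf_k\rho_k>-\infty$, and $\rho_k$ has a limit in $(-\infty,\infty]$.

Next fix a solution $\theta^*$. For a positive integer $R$, let $z^R=(\theta^*,R)$. Since $p=-A(\theta-\theta^*)/\Lambda$, differentiation gives
$$(z-z^R)^\top\nabla p_i=\frac{\tau}{\Lambda}\,p_i,\qquad\text{where }\ \tau=\Lambda+(z^R-z)^\top\nabla\Lambda .$$
From the definition of $\Lambda$,
$$\frac{\tau}{2B}=\frac{1+\theta^\top\theta^*}{\sqrt{1+\|\theta\|^2}}+\frac{1+\rho R}{\sqrt{1+\rho^2}}+R\ \ge\ R\Big(1+\frac{\rho}{\sqrt{1+\rho^2}}\Big)-\|\theta^*\|. \tag{10}$$
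The function $W_R(z)=\sqrt{1+\|z-z^R\|^2}$ has bounded first and second derivatives, and
$$\nabla W_R^\top h=-\frac{U\tau}{\Lambda W_R}.$$

With probability one, the conclusion of Lemma 1(c) holds for all the $W_R$ at once. Fix such a sample path. The coefficient of $R$ on the right of (10) is positive and increasing in $\rho$, so some $R$ makes $\tau(z_k)\ge2B$ for every $k$. For this $R$,
$$W_R(z_T)+\sum_{k<T}\alpha_k^2\,\frac{U\tau}{\Lambda W_R}(z_k)$$
converges. The first term is positive and the second is nondecreasing, so each converges.

It follows that $z_k$ is bounded, that $\rho_k$ has a finite limit, and hence that $\|\theta_k-\theta^*\|$ converges. Since $U\ge\frac34\|b-A\theta\|^2/\Lambda^2$, it also follows that
$$\sum_k\alpha_k^2\,\|b-A\theta_k\|^2<\infty .$$
Because $\sum_k\alpha_k^2=\infty$, a subsequence of $\theta_k$ converges to some solution $\theta_\infty$.

Finally, apply this argument to a countable dense set of solutions $\theta^*$. By density, with probability one $\|\theta_k-\theta^*\|$ converges for every solution. Taking $\theta^*=\theta_\infty$ shows that the whole sequence converges to $\theta_\infty$. □

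In the backward-bootstrapping example of Sutton et al. (2009, Figure 2), CTD therefore finds the values $1$ and $0$ for states B and C. It differentiates through the value of the next state, as the residual-gradient algorithm does, yet it avoids that algorithm's values $\frac34$ and $\frac14$. The theorem also covers Baird's star counterexample, where $A$ is singular.

The condition $\nu\le\frac12$ cannot be dropped. For the customary square-summable steps, with $\frac12<\nu\le1$, Lemma 1(a) bounds the total distance traveled by $z$ independently of its initial value. No valley loss then reaches a unique fixpoint from every start.

## 6. Proof of convergence of the lift

We now show that one SGD step of size $\alpha_k$ on the lift carries out one step of the rule $F$, with size $\alpha_k^2$.

An *affine rule* is an update $f(z,\xi)=G(\xi)z+g(\xi)$ with bounded coefficients. To lift it, we take $F=f/\mu$, where $\mu(z)=B'\sqrt{1+\|z\|^2}$ and $B'$ bounds the norm of the matrix $[G(\xi)\;\,g(\xi)]$. This $F$ meets the assumptions of Section 4.

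**Theorem 2** (Simulation and convergence)**.** *Run SGD on the lift (8) from any initial point, with any $c>0$ and $\frac14<\nu\le\frac12$.*

*(a) For every sequence of samples and signs, $z_k-\tilde z_k=O(\alpha_k^2)$ and*
$$\tilde z_{k+1}=\tilde z_k+\alpha_k^2\big(F(z_k,\xi_k)+s_k\zeta_k\big)+O(\alpha_k^4),\qquad \zeta_k=O(1/\omega). \tag{11}$$
*Here $\zeta_k$ does not depend on $s_k$, and the constants do not depend on $\omega$.*

*(b) Suppose that the samples are i.i.d. and that $F$ comes from an affine rule with $\mathbb E[f(z,\xi)]=G(z-z^*)$, where every eigenvalue of $G$ has negative real part. Then $z_k\to z^*$ with probability one.*

*Proof.* (a) Let $\ell$ be one term of (8), with indices dropped. By (7),
$$\ell\ge\Big(\frac1e-\frac{3.4\,\pi}{60}\Big)\|y\|\ge\frac{\|y\|}6 .$$
Since $\sigma\ge1$, its gradient in $z$ is bounded. So (V1) and (V2) hold with a constant independent of $\omega$. Using $y^\top\nabla\chi=\chi$, we compute
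$$\|\nabla_y\ell\|^2=10-\tfrac43F_i\cos\vartheta+2s\,a\sigma\,\frac{\chi(y)}{\|y\|},\qquad \nabla_z\ell-\ell\,\nabla\log a=s\,\chi(y)\big(\nabla\sigma-\sigma\nabla\log a\big).$$
At $y=0$, the ratio $\chi(y)/\|y\|$ is read along the fixed direction of Section 2. Averaging $\ell$ and $\|\nabla_y\ell\|^2$ over the sign and the sample gives (V3).

Now substitute into (3), where $\nabla\log a_{il}$ is $\cos\vartheta_{il}$ times the $i$th unit vector. We have $\sum_l\cos\vartheta_{il}=0$ and $\sum_l\cos^2\vartheta_{il}=\frac32$. The terms that do not involve $s$ therefore contribute
$$-\frac12\sum_l\Big(10-\tfrac43F_i\cos\vartheta_{il}\Big)\cos\vartheta_{il}=F_i$$
to coordinate $i$. Every other term is $s$ times a quantity that does not depend on $s$. By (7) and Lemma 1(a), that quantity is $O(1/\omega)$. This proves (11).

(b) By (a), $h(z)=G(z-z^*)/\mu(z)$. Let $P\succ0$ solve $PG+G^\top P=-I$, and put $W(z)=\sqrt{1+(z-z^*)^\top P(z-z^*)}$. Then
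$$\nabla W^\top h=-\frac{\|z-z^*\|^2}{2\mu W}.$$
As in Theorem 1, Lemma 1(c) shows that $W(z_k)$ converges and that $\sum_k\alpha_k^2\|z_k-z^*\|^2<\infty$. A subsequence therefore tends to $z^*$. Hence $W(z_k)\to1$, which gives $z_k\to z^*$. □

GTD2 with equal step sizes is the affine rule with $z=(\theta,w)$ and
$$f=\begin{pmatrix}\psi\,\phi^\top w\\ (\delta-\phi^\top w)\phi\end{pmatrix},\qquad G=\begin{pmatrix}0&A^\top\\-A&-C\end{pmatrix},\qquad z^*=\begin{pmatrix}\theta^*\\0\end{pmatrix},$$
where $C=\mathbb E[\phi\phi^\top]$. If $A$ is nonsingular, then so is $C$, and the eigenvalues of $G$ have negative real parts (Sutton et al. 2009, proof of Theorem 1). Lifted GTD2 is thus a convergent SGD algorithm with $14n$ weights and $O(n)$ time per step.

Part (b) also applies to conventional TD on-policy with linearly independent features and $\gamma<1$ (Tsitsiklis & Van Roy 1997). Part (a) requires neither independent samples nor a linear approximator.

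Barnard's obstruction survives as a count of kinks. If the $N_j$ are differentiable, the antisymmetric part of the Jacobian of (2) has rank at most $2J$, because Hessians are symmetric. At $\theta^*$, the field $(b-A\theta)/\mu$ has Jacobian $-A/\mu$. A valley loss that reproduces it therefore needs $J\ge\frac12\operatorname{rank}(A-A^\top)$, so the lift uses the right order of auxiliary weights for this class.

## 7. Rates of convergence

Learning through a second-order effect might be expected to waste samples. In this section we show that the order $T^{-1/2}$ is retained. This order is optimal even for estimating a mean reward. Let $\bar\theta_T=T^{-1}\sum_{k\le T}\theta_k$, and let $\hat\theta_T$ be the LSTD estimate computed from the same $T$ transitions.

**Theorem 3** (Rates)**.** *Let $A$ be nonsingular, and let $c>0$ and $\frac13<\nu<\frac12$.*

*(a) For CTD, $\theta_T-\theta^*=O_P(T^{-\nu})$ and $\bar\theta_T-\theta^*=O_P(T^{-1/2})$.*

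*(b) For lifted GTD2,*
$$\sqrt T\,(\bar\theta_T-\hat\theta_T)=E_T+o_P(1),\qquad \mathbb E\|E_T\|^2\le K'/\omega^2,$$
*where $K'$ depends on neither $T$ nor $\omega$.*

The proof adapts the averaging argument of Polyak and Juditsky (1992). We need a version that allows a random limiting matrix. We write $\mathbb E[X;\Omega]$ for the expectation of $X$ times the indicator of $\Omega$.

**Lemma 2.** *Let $\frac13<\nu<\frac12$. Suppose that $e_1$ is deterministic and*
$$e_{k+1}=e_k+\alpha_k^2(M_ke_k+\varepsilon_k)+O(\alpha_k^4), \tag{12}$$
*where $e_k$ and $M_k$ are $\mathcal F_k$-measurable, the $\varepsilon_k$ are martingale differences, and $M_k$ and $\varepsilon_k$ are uniformly bounded. Suppose that almost surely $e_k\to0$ and $M_k\to M$, with $PM+M^\top P\prec0$ for a deterministic $P\succ0$. Then there are increasing events $\Omega_N$, whose union has probability one, such that*
$$\mathbb E[\|e_k\|^2;\Omega_N]=O(k^{-2\nu})\quad\text{for each }N. \tag{13}$$
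*If in addition $\mathbb E[\|M_k-M\|^2;\Omega_N]=O(k^{1-4\nu})$ for each $N$, then*
$$\frac1{\sqrt T}\sum_{k\le T}e_k=-M^{-1}\frac1{\sqrt T}\sum_{k\le T}\varepsilon_k+o_P(1). \tag{14}$$

*Proof.* Let $\Omega_{N,k}\in\mathcal F_k$ be the event that $\|e_j\|\le1$ and $PM_j+M_j^\top P\preceq-P/N$ for all $N\le j\le k$. The events $\Omega_N=\bigcap_k\Omega_{N,k}$ increase to an event of probability one. For $k\ge N$, the quantities $V_k=\mathbb E[e_k^\top Pe_k;\Omega_{N,k}]$ satisfy
$$V_{k+1}\le(1-\alpha_k^2/N)V_k+O(\alpha_k^4).$$
Since $2\nu<1$, we have $\alpha_k^2-\alpha_{k+1}^2=o(\alpha_k^4)$. Induction then gives $V_k=O(\alpha_k^2)$, which proves (13).

Dividing (12) by $\alpha_k^2$ and summing over $k\le T$ gives
$$-M\sum e_k=\sum\varepsilon_k+\sum(M_k-M)e_k-\sum\frac{e_{k+1}-e_k}{\alpha_k^2}+O(T^{1-2\nu}).$$
On $\Omega_N$, the second sum on the right has expected norm $O(T^{3/2-3\nu})$, by the Cauchy–Schwarz inequality. The third has expected norm $O(T^\nu)$, by summation by parts and (13). All three error exponents are below $\frac12$. The matrix $M$ is invertible, so (14) follows. □

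*Proof of Theorem 3.* By Lemma 1(a), the averages of $z_k$ and $\tilde z_k$ differ by $O(T^{-2\nu})=o(T^{-1/2})$. We may therefore work with $\tilde z_k$.

(a) Let $A_i$ be the $i$th row of $A$. By (6),
$$h_\theta(z)=M(z)(\theta-\theta^*),\qquad M(z)=\frac1\Lambda\sum_i\kappa_i\,(\nabla_\theta p_i)\,A_i .$$
The function $M(\cdot)$ is bounded and Lipschitz. By Lemma 1, (12) holds with $e_k=\tilde\theta_k-\theta^*$ and $M_k=M(z_k)$. By Theorem 1, $z_k\to(\theta^*,\rho_\infty)$, and at that point
$$M=-A^\top\operatorname{diag}(\kappa)\,A/\Lambda^2\prec0 .$$
Thus (13) holds with $P=I$, which gives the rate of the last iterate.

For the second hypothesis of Lemma 2, note that
$$\|M_k-M\|=O\big(\|\theta_k-\theta^*\|+\min\{1,|\rho_k-\rho_\infty|\}\big).$$
By Lemma 1, $\rho_\infty-\rho_k=X_k+Y_k$, where $X_k$ is a martingale tail with $\mathbb E X_k^2=O(k^{1-4\nu})$, and
$$Y_k=\sum_{j\ge k}\alpha_j^2h_\rho(z_j)+O(k^{1-4\nu}).$$
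By (9), $h_\rho=O(\|\theta-\theta^*\|^2)$, so (13) gives $\mathbb E[|Y_k|;\Omega_N]=O(k^{1-4\nu})$. Since $\min\{1,|X+Y|\}^2\le2X^2+2|Y|$, the hypothesis holds. The right side of (14) is $O_P(1)$, as required.

(b) By (11), equation (12) holds with
$$e_k=\tilde z_k-z^*,\qquad M_k=G/\mu(z_k),\qquad \varepsilon_k=F(z_k,\xi_k)-h(z_k)+s_k\zeta_k .$$
Take $P$ from the proof of Theorem 2. Here $M=G/\mu(z^*)$ and $\|M_k-M\|=O(\|z_k-z^*\|)$. So (13) implies the second hypothesis of Lemma 2, and (14) holds.

The martingale differences $F(z_k,\xi_k)-h(z_k)-F(z^*,\xi_k)$ are bounded and tend to zero. Their sum up to time $T$ is therefore $o_P(\sqrt T)$. Let $\delta_k^*$ be the TD error at $\theta^*$. Then
$$-M^{-1}F(z^*,\xi_k)=-G^{-1}\begin{pmatrix}0\\ \delta_k^*\phi_k\end{pmatrix}=\begin{pmatrix}A^{-1}\delta_k^*\phi_k\\0\end{pmatrix}.$$
Consequently
$$\sqrt T\,(\bar\theta_T-\theta^*)=\frac1{\sqrt T}\sum_{k\le T}A^{-1}\delta_k^*\phi_k+E_T+o_P(1), \tag{15}$$
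where $E_T$ is the $\theta$ block of $-M^{-1}T^{-1/2}\sum_{k\le T}s_k\zeta_k$. The terms $s_k\zeta_k$ are martingale differences of size $O(1/\omega)$, so $\mathbb E\|E_T\|^2=O(\omega^{-2})$.

Finally, LSTD satisfies $\hat\theta_T-\theta^*=\hat A_T^{-1}\,T^{-1}\sum_{k\le T}\delta_k^*\phi_k$ whenever the sample mean $\hat A_T$ of $\phi_k\psi_k^\top$ is invertible. Since $\hat A_T\to A$, it obeys (15) without the term $E_T$. Subtracting completes the proof. □

## 8. Conclusion

The TD fixpoint can be found off-policy, at linear cost and at the optimal order of accuracy, by plain SGD on a fixed nonnegative loss of a single transition. The algorithms need no second sample, no blocked derivative and no ascent step. The loss (5) achieves this without randomization. With a coin flip, the loss (8) reproduces a general update rule and comes arbitrarily close to the asymptotic accuracy of LSTD.

Our convergence results assume bounded i.i.d. data. The rates are asymptotic, and we have run no experiments, so we make no claim of a practical advantage over TDC. Both constructions also rely on kinks. Whether a smooth loss with $O(n)$ weights can attain the same rate, with all weights converging, remains open.
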